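# Polling Localized Categorical Attributes on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many members of a social network must we interview to learn whether their home towns divide it into weakly linked groups? How many sensors must we read to learn whether a polluted area has a short border? In both cases the graph is known, the attribute is costly to observe, and the quantity of interest is its cut cost. We show that a polylogarithmic number of observations suffices on every weighted graph. For fixed $\eta,\delta>0$ and any number of categories, reading $O(\log^3N)$ of the $N$ nodes distinguishes an attribute of cut cost at most $\rho$ from one whose cut cost exceeds $(1+\eta)\rho$ even after any $\delta N$ changes. The test estimates an effective conductance by random walks along the boundary of the attribute. A power of $\log N$ is necessary: on some graphs, $q$ observations leave an uncertainty factor $\Omega(\sqrt{\log N}/q)$. For binary attributes and bounded $q$, this factor is attained by a second, noise-tolerant test.

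## I. Introduction

Chen, Yang, Zong, Singh and Kovačević [1] call a categorical attribute *localized* when the edges between its categories have small total weight. They detect such attributes with a graph wavelet statistic and a graph scan statistic, and they rank thousands of keywords on one co-authorship network. Their wavelet basis is built once from the graph and reused for every attribute. Both statistics, however, read the attribute at every node.

Often the graph is cheap and the attribute is expensive, since each value takes an interview or a measurement. We therefore ask: *after preprocessing the graph, how many nodes must be read to tell whether an attribute is localized?*

Two simple approaches fail. Sampling edges takes a number of observations inversely proportional to the fraction of edge weight that is cut, and this fraction is tiny for a localized attribute. Learning the attribute takes at least of order $\rho$ observations, already on a path with $\rho\le N/2$ cut edges. Either number can be polynomial in $N$.

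Our approach starts from a decomposition tree, as the wavelet basis does. A tree distorts cut costs by a logarithmic factor, so we use it only to find the boundary. We then walk along the boundary and measure it in the graph itself. The main step is to show that the parts of the boundary which the walk misses can be erased at almost no cost.

**Contributions.** We give:

- a *graph conductance statistic*, which tests the cut cost within a factor $1+\eta$ from $O(\log^3N)$ observations, with no assumption on the graph or on the number of categories;
- a *graph pair statistic* for binary attributes, which tests it within a factor $O(\sqrt{\log N})$ from a bounded number of observations and tolerates noise; and
- a *lower bound* for all adaptive tests, which shows that the first result is optimal up to the exponent and the second up to a constant.

**Paper outline.** Section II states the problem and Section III discusses earlier work. Section IV presents the two statistics, Section V the lower bound, and Section VI our conclusions. Proofs are in the appendices.

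## II. Problem Formulation

Let $G=(\mathcal V,\mathcal E,A)$ be an undirected graph with $N\ge2$ nodes and edge weights $A_e>0$. An *attribute* $y$ assigns a category $y_v$ to each node $v$. An edge $uv$ is *cut* by $y$ if $y_u\ne y_v$. The cut cost is
$$\mathrm{TV}(y)=\sum_{e\text{ cut by }y}A_e .$$
For binary attributes this is the total variation $\mathrm{TV}_1$ of [1]. We write $\partial(S)=\mathrm{TV}(\mathbf 1_S)$ for $S\subseteq\mathcal V$.

A few unobserved nodes can change the cut cost greatly, so some slack is needed. Let $\mathrm{dist}(x,y)$ be the fraction of nodes at which $x$ and $y$ differ, and put
$$\mathrm{TV}^\delta(y)=\min\{\mathrm{TV}(x):\mathrm{dist}(x,y)\le\delta\}.$$
Given $\rho>0$, $0<\delta\le1$ and a *gap* $\alpha\ge1$, we test
$$H_{\rm loc}:\ \mathrm{TV}(y)\le\rho\qquad\text{against}\qquad H_{\rm far}:\ \mathrm{TV}^\delta(y)>\alpha\rho. \tag{1}$$

A *poll with $q$ queries* is a randomized test that knows $G,\rho,\delta,\alpha$ and reads $y$ at no more than $q$ nodes. Each node may be chosen in the light of earlier answers. The *risk* is the sum of the worst-case error probabilities under the two hypotheses. A poll *solves* (1) if its risk is at most $1/3$.

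## III. Related Work

The statistics of [1], and the spanning tree wavelets and scan statistics behind them [2], [3], separate a localized attribute from pure noise using all $N$ values. Problem (1) instead asks for the value of the cut cost and charges for each observation.

The closest work is on testing surface area. Kearns and Ron [4] and Balcan et al. [5] treated unions of intervals. Kothari et al. [6] treated Euclidean and Gaussian space. Neeman [7] reduced the gap to $1+\eta$ and extended the test to weighted manifolds with a lower curvature bound. The tests of [6], [7] smooth the set by a diffusion and threshold it at a random level, and curvature controls the resulting boundary. A general graph provides no such control. We borrow the random threshold, but apply it to a potential on the boundary. We know of no earlier test for (1) on arbitrary graphs with a constant gap and polylogarithmically many queries.

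Vertex cut sparsifiers [8] give another route, since one can sample the edges of a sparsifier. Without auxiliary nodes, the best published quality is $O(\sqrt{\log N})$, which follows from [9], [10] and Naor's extension theorem [11]. It cannot be improved beyond a factor $\log\log N$ [9]. Chuzhoy [12] obtains constant quality with polynomially many auxiliary nodes. Our pair statistic is a short application of the methods of [9]–[11]. The conductance statistic goes below their barrier and is our main result.

Lemma 1 is a bounded-depth version of Räcke's construction [13], and Lemma 2 uses the squaring device from the proof of Cheeger's inequality. The lower bound rests on the familiar fact that a staircase is longer than the line it approximates. It also uses a projection argument from Rothvoss [14].

## IV. Methodology

The first statistic chooses its queries adaptively and is accurate. The second fixes its queries in advance and is robust.

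### A. Graph Conductance Statistic

Let $\alpha=1+\eta$ with $0<\eta\le1$. Reducing every weight above $3\rho$ to $3\rho$ changes neither hypothesis, so we assume $A_e\le3\rho$. Put $J=1+\lceil\log_2(3N^2)\rceil$.

A *decomposition tree* is a sequence of nested partitions $\mathcal P_0=\{\mathcal V\},\mathcal P_1,\dots,\mathcal P_J$, the last into single nodes. Its *cells* are the parts of these partitions, and equal sets at different levels count as different cells. Cells need not be connected. Each cell $S$ has a *head* $r(S)\in S$, and each non-root cell has a parent $S^+$.

A non-root cell is *active* if $y_{r(S)}\ne y_{r(S^+)}$. Two queries decide this. Let
$$B(y)=\sum_{S\text{ active}}\partial(S).$$

**Lemma 1 (Decomposition).** There is $\beta=O(\log N)$ and a distribution over decomposition trees, computable from $(G,\rho)$ in expected polynomial time, such that $\mathbb E\,B(y)\le\beta\rho$ whenever $\mathrm{TV}(y)\le\rho$.

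Fix a tree and set
$$\gamma=\frac\eta5,\qquad \kappa=\frac{\gamma}{10\beta},\qquad M=1+\frac1\kappa,\qquad\lambda=\frac{4\rho}{\gamma\delta N}.$$
For an edge $e$, let $\Gamma_e$ be the set of active cells containing exactly one endpoint of $e$. If $e=uv$ is cut, then $\Gamma_e\neq\emptyset$, because the category of the head must change somewhere on the tree path from $\{u\}$ to $\{v\}$.

We now define an electrical network. Its vertices are a source, a ground, the active cells, and the edges $e$ with $\Gamma_e\ne\emptyset$. Its connections are as follows.

| Connection | Conductance |
|---|---|
| source to active cell $S$ | $\lambda\lvert S\rvert$ |
| edge $e$ to cell $S\in\Gamma_e$ | $MA_e$ |
| active cell $S$ to ground | $\kappa\,\partial(S)$ |
| cut edge $e$ to ground | $A_e$ |

The *graph conductance statistic* $\sigma(y)$ is the effective conductance between source and ground. Equivalently, it is the minimum over real potentials $h$ of
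$$\lambda\sum_S|S|(1-h_S)^2+M\sum_e\sum_{S\in\Gamma_e}A_e(h_e-h_S)^2+\kappa\sum_S\partial(S)h_S^2+\sum_{e\text{ cut}}A_eh_e^2, \tag{2}$$
where $S$ runs over active cells.

The next lemma bounds $\sigma(y)$ on both sides by cut costs in $G$. The distortion of the tree appears only through the small term $\kappa B(y)$.

**Lemma 2 (Comparison).** For every decomposition tree and every attribute $y$:

1. $\sigma(y)\le\mathrm{TV}(y)+\kappa B(y)$.
2. There is an attribute $x$ with
$$\mathrm{TV}(x)+\tfrac12\gamma\lambda N\,\mathrm{dist}(x,y)\le(1+\gamma)\,\sigma(y).$$

The network depends on all of $y$, but a random walk on it can be simulated with few queries. Algorithm 1 does so, with
$$p_0=\frac{\gamma\delta}{4J},\qquad m=\Big\lceil\frac{40}{\gamma^2p_0}\Big\rceil,\qquad L=\frac{40M}{\kappa}\,mp_0 .$$

> **Algorithm 1: Conductance poll**
>
> Draw one tree from Lemma 1. Perform $m$ independent trials of the following form.
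>
> 1. *Start.* Choose $v\in\mathcal V$ and $j\in\{1,\dots,J\}$ uniformly. Let $S\in\mathcal P_j$ contain $v$. If $S$ is inactive, end the trial. Otherwise start at $S$.
> 2. *At a cell $S$.* Move to the source, the ground, or an edge $e$ leaving $S$, with probabilities proportional to $\lambda|S|$, $\kappa\partial(S)$ and $MA_e$.
> 3. *At an edge $e=uv$.* Query the heads on the tree path from $\{u\}$ to $\{v\}$. Move to a cell of $\Gamma_e$ or, if $e$ is cut, to the ground, with probabilities proportional to $MA_e$ for each cell and $A_e$ for the ground.
> 4. *Stop.* End the trial at the source or the ground. Reaching the ground counts as a *hit*.
>
> Declare $H_{\rm far}$ as soon as the total number of hits exceeds $(1+2\gamma)mp_0$ or the total number of visits to edges exceeds $L$. Otherwise declare $H_{\rm loc}$.

**Theorem 1.** On every weighted graph, and for any set of categories, Algorithm 1 solves (1) with gap $1+\eta$ using
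$$O\!\left(\frac{\log N}{\eta^3\delta}+\frac{\log^3N}{\eta^4}\right)$$
queries. It uses the answers only to check whether two nodes share a category.

Taking $\eta=\delta=1/\log_2N$ and a majority vote over $O(\log N)$ runs gives the following.

**Corollary 1.** With $O(\log^8N)$ queries, the risk, $\delta$ and $\alpha-1$ can all be made to tend to zero, uniformly over graphs and over $\rho$.

The proofs are in Appendices A and B. The idea is that the minimizer $h$ of (2) measures how easily each piece of boundary is reached from a typical node. We keep the pieces with large $h^2$ and erase the others. The last term of (2) pays for the boundary that is kept. The two middle terms pay for the new boundary created by erasing, and the current from the source bounds the number of nodes changed.

### B. Graph Pair Statistic

Let $P$ be a distribution on ordered pairs of nodes whose two marginals are uniform. The *graph pair statistic* is the fraction of disagreeing pairs in an independent sample from $P$. Its mean is
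$$D_P(y)=P\{(u,v):y_u\ne y_v\}.$$

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. For every $G,\rho,\delta$ there is a $P$ such that, for binary attributes, the pair statistic on $O(1/\delta)$ pairs distinguishes
$$\mathrm{TV}^{c\delta}(y)\le\rho\qquad\text{from}\qquad\mathrm{TV}^\delta(y)>C\sqrt{\log N}\,\rho$$
with risk at most $1/3$.

The proof is in Appendix C. If no such $P$ existed, duality would give a random far attribute that separates pairs of nodes hardly more often than a random localized one. A Lipschitz extension would then repair the far attribute, which is impossible. The proof gives the existence of $P$ but no efficient construction.

### C. Discussion

- **Accuracy.** Only the conductance statistic attains gap $1+\eta$, and it does so for any number of categories.

- **Transient noise.** Suppose that a repeated query returns an independent answer which is correct with probability $2/3$. Repeating each query $O(\log q)$ times, where $q$ is the bound of Theorem 1, preserves that theorem.

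- **Persistent noise.** The pair statistic also applies to the Bernoulli model of [1] with known parameters. There $y_v$ has mean $\mu$ on a hidden set and mean $\epsilon<\mu$ elsewhere. Put $\tilde y=(y-\epsilon)/(\mu-\epsilon)$. For $u\ne v$, the quantity $\tilde y_u+\tilde y_v-2\tilde y_u\tilde y_v$ is unbiased for the indicator that the hidden set separates $u$ and $v$. Pairs with $u=v$ are scored zero. Two sampled pairs overlap with probability at most $4/N$, so an average over $n$ pairs has variance $O((\mu-\epsilon)^{-4}(1/n+1/N))$. The two classes in Appendix C differ in $D_P$ by $\Omega(\delta)$. Hence the hidden set can be tested once $n$ and $N$ exceed a constant times $\delta^{-2}(\mu-\epsilon)^{-4}$.

## V. Limits of Polling

In Euclidean space, gap $1+\eta$ needs only a bounded number of queries in each fixed dimension [7]. On graphs, the number must grow with $N$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $N\ge2$ and $q\ge1$ there is a weighted graph on $N$ nodes on which any poll with $q$ queries that solves (1) for binary attributes, with $\rho=1$ and $\delta=1/400$, has gap
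$$\alpha\ge c\,\frac{\sqrt{\log N}}{q}.$$

**Corollary 2.** Fix $\delta\le1/400$.

1. For each fixed gap $\alpha>1$, the number of queries needed in the worst case over graphs and $\rho$ lies between $\Omega(\sqrt{\log N})$ and $O(\log^3N)$.
2. For each sufficiently large fixed $q$, the best worst-case gap for binary attributes is $\Theta(\sqrt{\log N})$.

Theorem 3 is proved in Appendix D. The graph records which cones of a random hyperplane arrangement are adjacent. A halfspace of the arrangement has cut cost one. A fresh random halfspace can only be approximated by a costly staircase, yet $q$ queries cannot tell the two apart.

## VI. Conclusions

On every weighted graph, the localization level of a categorical attribute can be tested almost exactly from polylogarithmically many nodes, and a power of $\log N$ is necessary. With boundedly many nodes, the optimal gap for binary attributes is of order $\sqrt{\log N}$. We have not determined the best exponent between $1/2$ and $3$. We also do not know whether polylogarithmically many queries give gap $1+\eta$ under persistent noise or without adaptivity.

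## Appendix

### A. Proof of Lemma 1

Let $\mathcal D$ be the polytope of pseudometrics $d\le1$ on $\mathcal V$ with $\sum_{uv\in\mathcal E}A_{uv}d(u,v)\le\rho$. For a tree $T$, define the linear function
$$B_T(d)=\sum_{S\text{ non-root}}\partial(S)\,d(r(S),r(S^+)).$$
If $\mathrm{TV}(y)\le\rho$, then $d(u,v)=\mathbf 1\{y_u\ne y_v\}$ lies in $\mathcal D$ and $B_T(d)=B(y)$.

Fix $d\in\mathcal D$. The algorithm of [15] samples, in polynomial time, nested partitions $\mathcal P_0=\{\mathcal V\},\dots,\mathcal P_{J-1}$ with two properties. Cells of $\mathcal P_j$ have $d$-diameter at most $2^{-j}$. Moreover, for an absolute constant $c_0$ and all $u,v$,
$$\sum_{j}2^{-j}\,\mathbb P(\mathcal P_j\text{ separates }u,v)\le c_0\,d(u,v)\log N .$$
Append the partition into single nodes and choose heads arbitrarily. Then
$$B_T(d)\le\sum_{j=1}^J2^{1-j}\sum_{S\in\mathcal P_j}\partial(S).$$
An edge separated by $\mathcal P_j$ is counted twice in the inner sum. The levels $j<J$ therefore contribute at most $4c_0\rho\log N$ in expectation. Level $J$ contributes at most $2^{1-J}\cdot3\rho N^2\le\rho$. Put $\beta_0=4c_0\log N+1$. By Markov's inequality, at most two attempts on average produce a tree with $B_T(d)\le2\beta_0\rho$.

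Now run online projected gradient ascent on $\mathcal D$, answering each iterate $d_t$ with such a tree $T_t$. After $n$ rounds, the average regret is $O(\text{diameter}\times\text{gradient bound}/\sqrt n)$ [16]. Here the diameter is at most $N$, and the gradients have norm at most $3JN^2\rho$. For some $n$ polynomial in $N$, it follows that
$$\max_{d\in\mathcal D}\frac1n\sum_tB_{T_t}(d)\le\frac1n\sum_tB_{T_t}(d_t)+\rho\le(2\beta_0+1)\rho .$$
Take the uniform distribution on $T_1,\dots,T_n$ and $\beta=2\beta_0+1$. ∎

### B. Proofs of Lemma 2 and Theorem 1

Let $h$ minimize (2). It is unique, since every cell and edge of the network is connected to the source. We use two standard facts [17]. First, $h_z\in[0,1]$ is the probability that the network random walk started at $z$ reaches the source before the ground. Second, the effective conductance equals the current leaving the source:
$$\sigma(y)=\lambda\sum_{S\text{ active}}|S|(1-h_S). \tag{3}$$

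*Proof of Lemma 2.* For part 1, evaluate (2) at the potential that is identically one.

For part 2, draw $t$ uniformly from $[0,1]$. Call a cell or edge $z$ of the network *kept* if $h_z^2>t$, and *dropped* otherwise. Inactive cells are neither. To define $x_v$, descend the tree from the root to $\{v\}$. If a dropped cell is met, let $S$ be the first one and set $x_v=y_{r(S^+)}$. Otherwise set $x_v=y_v$.

A node can change only if it lies in a dropped cell. By (3),
$$N\,\mathbb E\,\mathrm{dist}(x,y)\le\sum_S|S|(1-h_S^2)\le2\sum_S|S|(1-h_S)=\frac{2\sigma(y)}\lambda. \tag{4}$$

Next consider an edge $e=uv$, and let $R$ be the deepest cell containing both endpoints. If $R$ or one of its ancestors is dropped, then $x_u=x_v$. Suppose that none is. The active cells below $R$ on the two descents are exactly the members of $\Gamma_e$. We make two observations.

- If all cells of $\Gamma_e$ are dropped, or $\Gamma_e$ is empty, then $x_u=x_v=y_{r(R)}$. Indeed, on each descent the category of the head stays equal to $y_{r(R)}$ until the first active cell.
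- If all cells of $\Gamma_e$ are kept, then $x_u=y_u$ and $x_v=y_v$.

So $x$ never cuts an edge with $\Gamma_e=\emptyset$. It cuts any other edge $e$ only if one of two events occurs. Either $e$ is kept and is cut by $y$, or some $S\in\Gamma_e$ has a different status from $e$. Hence
$$\mathbb P(x_u\ne x_v)\le h_e^2\,\mathbf 1\{e\text{ cut by }y\}+\sum_{S\in\Gamma_e}|h_e^2-h_S^2|. \tag{5}$$

For $a,b\ge0$,
$$|a^2-b^2|\le(a-b)^2+2b|a-b|\le M(a-b)^2+\kappa b^2.$$
Apply this with $a=h_e$ and $b=h_S$. Multiply (5) by $A_e$ and sum over $e$, using $\sum_{e:\,S\in\Gamma_e}A_e=\partial(S)$ for each active $S$. The result is exactly the last three terms of (2), so
$$\mathbb E\,\mathrm{TV}(x)\le\sigma(y).$$
Add $\gamma\lambda/2$ times (4). The inequality of part 2 then holds in expectation, and therefore for some $t$. ∎

*Proof of Theorem 1.* We first separate the hypotheses by the value of $\sigma$.

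Under $H_{\rm loc}$, Lemma 1 and Markov's inequality give $B(y)\le10\beta\rho$ with probability at least $0.9$. On this event, Lemma 2 gives $\sigma(y)\le(1+\gamma)\rho$.

Under $H_{\rm far}$, every tree gives $\sigma(y)>(1+3\gamma)\rho$. Otherwise Lemma 2 would supply an attribute $x$ with
$$\mathrm{TV}(x)\le(1+\gamma)(1+3\gamma)\rho\le(1+\eta)\rho,\qquad\mathrm{dist}(x,y)\le\frac{4\rho}{\gamma\lambda N}=\delta,$$
contradicting $H_{\rm far}$.

Now fix the tree and imagine all $m$ trials run to completion. A trial selects the cell $S$ with probability $|S|/(NJ)$. If $S$ is active, the trial then follows the network random walk. By (3), its probability of a hit is
$$p=\frac{\sigma(y)}{\lambda NJ}=p_0\,\frac{\sigma(y)}\rho .$$
The number of hits is binomial, and thus stochastically increasing in $p$. It suffices to consider $p=(1+\gamma)p_0$ and $p=(1+3\gamma)p_0$. In both cases the variance is at most $2mp_0$ and the mean is at distance $\gamma mp_0$ from the threshold. By Chebyshev's inequality, the count falls on the wrong side with probability at most $2/(\gamma^2mp_0)\le1/20$.

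At each visit to a cell, a move to an edge is exactly $M/\kappa$ times as likely as a move to the ground. The expected total number of visits to edges is therefore at most $(M/\kappa)mp$. When $\sigma(y)\le(1+\gamma)\rho$, this is at most $L/20$, so the limit $L$ is exceeded with probability at most $1/20$. Under $H_{\rm far}$, exceeding the limit produces the correct answer. The two error probabilities are thus at most $0.2$ and $0.05$.

Finally, starting a trial takes two queries, and a move from a cell takes none. A move from an edge $uv$ takes at most $2J+1$, and the heads queried include $u$ and $v$. The total is at most
$$2m+(2J+1)L=O\!\left(\frac J{\gamma^3\delta}+\frac{J\beta^2}{\gamma^4}\right).$$
Since $J$ and $\beta$ are $O(\log N)$, the theorem follows. ∎

### C. Proof of Theorem 2

We use two known results.

- Every $N$-point subset of $\ell_1$ embeds into Hilbert space with distortion $O(\sqrt{\log N})$ [10].
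- Every Lipschitz map from a subset of Hilbert space into $L_1$ extends to the whole space, with its Lipschitz constant multiplied by at most an absolute constant [11].

Let $\mathcal Y=\{y:\mathrm{TV}(y)\le\rho\}$ and $\mathcal Z=\{z:\mathrm{TV}^\delta(z)>\alpha\rho\}$. We may assume that $\mathcal Z$ is nonempty. For suitable $\alpha=O(\sqrt{\log N})$ and $\theta=\Omega(\delta)$, we claim that some $P$ with uniform marginals satisfies
$$D_P(z)\ge2D_P(y)+\theta\qquad(y\in\mathcal Y,\ z\in\mathcal Z). \tag{6}$$

Suppose not. By the minimax theorem, there are random attributes $y\in\mathcal Y$ and $z\in\mathcal Z$ such that
$$d(u,v)=\mathbb P(y_u\ne y_v),\qquad d'(u,v)=\mathbb P(z_u\ne z_v)$$
satisfy $\mathbb E_P[d'-2d]<\theta$ for every such $P$. Duality for the assignment problem, followed by symmetrization, gives a function $\psi$ with
$$d'(u,v)\le2d(u,v)+\psi(u)+\psi(v),\qquad\frac1N\sum_v\psi(v)<\frac\theta2 .$$
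Taking $u=v$ shows that $\psi\ge0$.

Since $d$ is an $\ell_1$ pseudometric, there is a map $\Phi$ into Hilbert space with
$$2d(u,v)\le\|\Phi(u)-\Phi(v)\|\le\zeta d(u,v),\qquad\zeta=O(\sqrt{\log N}).$$
Take orthonormal vectors $\mathbf e_v$ in a second Hilbert space. View each $z_v$ as an element of $L_1$ of the finite probability space carrying $z$. The map
$$(\Phi(v),\psi(v)\mathbf e_v)\mapsto z_v$$
is well defined and $\sqrt3$-Lipschitz. Extend it to a $K$-Lipschitz map $F$, where $K$ is absolute, and put $X_v=F(\Phi(v),0)$. Then
$$\mathbb E|X_v-z_v|\le K\psi(v),\qquad\mathbb E|X_u-X_v|\le K\zeta d(u,v).$$

Let $x_v=\mathbf 1\{X_v>t\}$, with $t$ independent and uniform on $[0,1]$. Then $\mathbb E\,\mathrm{TV}(x)\le K\zeta\rho$ and $\mathbb E\,\mathrm{dist}(x,z)\le K\theta/2$. By Markov's inequality, some outcome has both $\mathrm{TV}(x)\le3K\zeta\rho$ and $\mathrm{dist}(x,z)\le3K\theta/2$. With $\alpha=3K\zeta$ and $\theta=\delta/(2K)$, this contradicts $z\in\mathcal Z$. This proves (6).

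Put $p=\max_{y\in\mathcal Y}D_P(y)+\theta/4$. Because the marginals are uniform, every attribute within distance $\theta/8$ of $\mathcal Y$ has $D_P\le p$. By (6), every member of $\mathcal Z$ has $D_P\ge2p$. As $p\ge\theta/4$, Chebyshev's inequality shows that $O(1/\theta)$ pairs separate the two cases. ∎

### D. Proof of Theorem 3

By adjusting $c$, we may assume that $q\ge2$ and that $\log N/q^2$ exceeds a large constant. Let $K$ be a large absolute integer, let $k$ be the largest integer with $4(eK8^q)^k\le N$, and put $n=K8^qk$. Then $k=\Theta(\log N/q)$, and $k$ is large. Let $\nu$ be the standard Gaussian measure on $\mathbb R^k$, and write $H_a=\{z:\langle a,z\rangle>0\}$.

*Choosing the hyperplanes.* Let $\mathcal F$ consist of the sets of vectors $a$ defined by prescribing, for $q$ given points, which of them lie in $H_a$. By Sauer's lemma, $\mathcal F$ induces at most $\Pi=(2(en/k)^k)^q$ subsets of any $n$ vectors. For $n$ independent samples from $\nu$, the expected maximal deviation of the empirical measure over $\mathcal F$ is $O(\sqrt{\log(2\Pi)/n})$ [18]. For large $K$, this is at most $\xi=2^{-q}/10^4$. We can therefore fix nonzero, pairwise nonparallel vectors $a_1,\dots,a_n$ with
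$$\Big|\tfrac1n\#\{i:a_i\in F\}-\nu(F)\Big|\le\xi\qquad(F\in\mathcal F). \tag{7}$$

*The graph.* The hyperplanes $a_i^\perp$ divide $\mathbb R^k$ into at most $2(en/k)^k\le N/2$ open cones. Assign at least $\lceil N\nu(Q)/2\rceil$ nodes to each cone $Q$, using $N$ nodes in all. Join the nodes of each cone by a path of edges of weight $N$. If two cones share a facet in $a_i^\perp$, join one node of each by an edge. Its weight is the standard Gaussian measure of that facet within $a_i^\perp$.

Choose a point $z_Q$ in each cone. For $a\in\mathbb R^k$, let $y^a$ equal one on the nodes of $Q$ if $z_Q\in H_a$, and zero otherwise. The attribute $y^{a_i}$ cuts exactly the edges of the facets in $a_i^\perp$, so $\mathrm{TV}(y^{a_i})=1$.

*A fresh halfspace is far.* Draw $b\sim\nu$, and let $U_b$ be the union of the cones on which $y^b=1$. No $H_{a_i}$ separates a point $z\in Q$ from $z_Q$. By (7), $H_b$ separates them with probability at most $2\xi$. Hence $\mathbb E\,\nu(U_b\triangle H_b)\le2\xi$, and
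$$\nu(U_b\triangle H_b)\le1/200$$
with probability at least $0.99$.

Put $s=\sqrt{2\log(256n/k)}=O(\sqrt q)$ and
$$W=\{w:|\langle w,a_i\rangle|\le s\|a_i\|\text{ for all }i\}.$$
Šidák's inequality [19] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$\nu(W)\ge(1-e^{-s^2/2})^n\ge e^{-k/128}.$$
By Gaussian concentration [20], the points at distance at least $t$ from $W$ have measure at most $e^{-t^2/4}/\nu(W)$. So $b$ lies within $\sqrt k/4$ of $W$, except with probability $e^{-k/128}$. Also $\|b\|\ge\sqrt k/2$, except with probability exponentially small in $k$.

With probability at least $0.9$, all three events hold. Assume that they do, and let $w$ be the point of $W$ nearest to $b$. Since $W$ is convex and contains the origin, $\|w\|\le\|b\|$. Since $\|w-b\|\le\|b\|/2$, we also have $\langle w,b\rangle\ge\|b\|^2/2$.

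Let $x$ be a binary attribute with $\mathrm{dist}(x,y^b)\le1/400$ and $\mathrm{TV}(x)<N$. It is constant on the nodes of each cone. Let $U$ be the union of the cones on which $x=1$. Then $\nu(U\triangle U_b)\le1/200$, so $\nu(U\triangle H_b)\le1/100$. By Cauchy–Schwarz,
$$\int_U\langle w,z\rangle\,d\nu(z)\ \ge\ \frac{\langle w,b\rangle}{\sqrt{2\pi}\,\|b\|}-\frac{\|w\|}{10}\ \ge\ \frac{\|b\|}{11}\ \ge\ \frac{\sqrt k}{22}.$$

On the other hand, $\langle w,z\rangle\varphi(z)=-\operatorname{div}(w\varphi)(z)$, where $\varphi$ is the density of $\nu$. Each boundary facet of $U$ has unit normal $\pm a_i/\|a_i\|$ for some $i$. The integral of $\varphi$ over that facet is its edge weight divided by $\sqrt{2\pi}$. The divergence theorem therefore gives
$$\int_U\langle w,z\rangle\,d\nu(z)\le\frac{s}{\sqrt{2\pi}}\,\mathrm{TV}(x).$$
Combining the two bounds, with probability at least $0.9$,
$$\mathrm{TV}^{1/400}(y^b)\ge\min\Big\{N,\frac{\sqrt k}{9s}\Big\}\ge c\,\frac{\sqrt{\log N}}q. \tag{8}$$

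*The poll cannot tell.* Fix the random choices of a poll. It becomes a decision tree with at most $2^q$ leaves. The set of vectors $a$ for which $y^a$ reaches a given leaf belongs to $\mathcal F$. By (7), the probability of declaring $H_{\rm far}$ differs by at most $2^q\xi=10^{-4}$ between $y^{a_i}$, with $i$ uniform, and $y^b$. The same holds after averaging over the random choices.

Every $y^{a_i}$ satisfies $H_{\rm loc}$. If $\alpha<c\sqrt{\log N}/q$, then by (8) the attribute $y^b$ satisfies $H_{\rm far}$ with probability at least $0.9$. The risk is then at least $0.9-10^{-4}>1/3$. ∎
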